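\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newenvironment{Proof}[1]{\medskip\par\noindent
{\bf Proof of #1:}\ }{\mbox{\,$\bullet$}\par\medskip}

\newcommand{\Tmat}{{\bf T}}
\newcommand{\Smat}{{\bf S}}
\newcommand{\Dmat}{{\bf D}}
\newcommand{\Ymat}{{\bf Y}}
\newcommand{\Svv}{\vec{\Smat}}
\newcommand{\Tvec}{\vec{T}}
\newcommand{\ind}{{\bf 1}}

\title{A Short Proof of the Capacity Upper Bound for Identical Tokens
with Exponential First-Passage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the identical token timing channel, $M$ indistinguishable tokens are
launched during $[0,M/\lambda]$ and the receiver records their sorted arrival
times. For independent exponential first-passage times of rate $\mu$, Rose and
Mian bounded the asymptotic capacity by $\log(1/\rho+4)$ nats per token, where
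$\rho=\lambda/\mu$. We give a short, self-contained proof. The receiver is told
the order in which the tokens were launched, and one test density bounds the
entropy of each signed gap between the arrivals of consecutively launched
tokens. Under the same assumptions, the argument gives the smaller bound
$\log(1/\rho+1+e)$ for every finite $M$ and every launch distribution.
\end{abstract}

\section{Introduction}
A transmitter can send a message by choosing when to release identical
molecules, or ``tokens.'' Because travel times are random, tokens overtake one
another and the receiver cannot match arrivals to launches. Rose and Mian
studied this channel in a two-part paper \cite{partI,partII}. The main theorem
of Part~II \cite[Theorem~11]{partII} says that, with exponential first-passage
and a launch deadline, the capacity per token at load $\rho$ satisfies
\begin{equation}
C_q\le\log\left(\frac1\rho+4\right).
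\label{eq:RM}
\end{equation}
Their proof, the only one known to us, estimates the entropy of the unknown
matching and then analyzes a variational problem in $M$ dimensions.

Here we prove (\ref{eq:RM}), with $1+e<3.72$ in place of $4$, by a calculation
in one dimension. We number the tokens in launch order and let the receiver read
the numbers. The output is then a sequence of gaps between the arrivals of
consecutively numbered tokens. The positive gaps are controlled by the deadline.
A negative gap means that a token was overtaken by its successor, and by
memorylessness its length is exponential whatever the transmitter does. These
two facts are enough.

Section~\ref{sect:problem} fixes the model and Section~\ref{sect:earlier}
reviews earlier work. The whole proof is in Section~\ref{sect:upper}.

\section{Brief Problem Description}
\label{sect:problem}
We use the model of \cite{partI,partII}. TABLE~\ref{table:glossary} lists the
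notation, and all logarithms are natural.

\begin{table}[h]
\centering
\begin{tabular}{p{1.1cm}|p{6.5cm}}\hline
$\lambda$ & Launch rate; the deadline for $M$ tokens is $\tau=M/\lambda$\\ \hline
$\mu$ & Rate of the exponential first-passage time\\ \hline
$\rho$ & The load $\lambda/\mu$\\ \hline
$\Tmat$, $\Dmat$ & Launch times and first-passage times\\ \hline
$\Svv$ & The entries of $\Smat=\Tmat+\Dmat$ in increasing order\\ \hline
$\Tvec_m$, $D'_m$ & Launch and first-passage times of the $m$th token launched\\ \hline
$Y_m$ & Its arrival time minus that of the token launched before it\\ \hline
$h(\cdot)$ & Differential entropy\\ \hline
\end{tabular}
\medskip
\caption{Notation}
\label{table:glossary}
\end{table}

Fix $\lambda,\mu>0$ and put $\rho=\lambda/\mu$ and $\tau=M/\lambda$. The input
$\Tmat=(T_1,\ldots,T_M)$ has an arbitrary distribution on $[0,\tau]^M$. Its
entries may be dependent or tied, and it need not have a density. The
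first-passage times $D_1,\ldots,D_M$ are i.i.d.\ exponential with mean $1/\mu$
and independent of $\Tmat$. The output $\Svv$ is obtained by sorting
$\Smat=\Tmat+\Dmat$. The capacity per token is
\begin{equation}
C_q=\limsup_{M\to\infty}\ \sup_{\Tmat}\frac1M I(\Svv;\Tmat),
\label{eq:Cq}
\end{equation}
where the supremum is over input distributions. We will bound
$I(\Svv;\Tmat)/M$ for each $M$ and each input, so the result also covers the
form in \cite[Theorem~11]{partII}, where the limit is taken before the maximum.

\section{Key Results from Earlier Work}
\label{sect:earlier}
Rose and Mian reduce to permutation-symmetric inputs and start from the identity
\[
I(\Svv;\Tmat)=I(\Smat;\Tmat)-\log M!+H(\Omega|\Svv,\Tmat),
\]
where $\Omega$ is the permutation that sorts $\Smat$. Using a formula from
\cite{partI}, they bound the ``ordering entropy'' $H(\Omega|\Svv,\Tmat)$ by a
pairwise statistic of the launch times, and then transfer that statistic to the
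arrival times \cite[Theorems 9 and 10]{partII}. The resulting maximization leads
to an exponential family of densities for $\Smat$. They reach (\ref{eq:RM})
through a monotonicity claim for a variance in this family, moment computations
as $M\to\infty$, and Stirling's formula. We use none of these steps.

We do borrow several ideas. Eckford \cite{eckford07,eckford08} obtained upper
bounds by making molecules distinguishable to the receiver. The invariance of
the channel under permutations of the input is used in \cite{partI} to
symmetrize the input; we use it to sort the input. Bounding the entropy of each
output gap separately follows the converse of Anantharam and Verd\'u
\cite{bitsQs} for the single-server queue, where no overtaking occurs and no gap
is negative. Test densities are a standard tool for capacity upper bounds
\cite{lapidoth}; see \cite{feng} for a recent application to that queue.
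Finally, our test density has an exponential tail with weight $e$. The same
tail, reflected, appears in the optimal output density for a single token with a
deadline \cite[Theorem~1]{partII}.

The proof itself needs only textbook facts \cite{cover}: the data processing
inequality, the subadditivity of $h(\cdot)$, its invariance under affine maps of
determinant one, and Gibbs' inequality
\begin{equation}
h(Y)\le E[-\log q(Y)],
\label{eq:gibbs}
\end{equation}
valid for any probability density $q(\cdot)$.

\section{Upper Bound for $I(\Svv;\Tmat)$}
\label{sect:upper}

\subsection{Preliminaries}
Mutual information does not depend on the unit of time, so in this section we
take $\mu=1$. Then $\tau=M/\rho$ and $E[D_m]=h(D_m)=1$.

List the tokens in launch order, breaking ties by index. Let
$\Tvec_1\le\cdots\le\Tvec_M$ be their launch times and $D'_1,\ldots,D'_M$ their
first-passage times. Given $\Tmat$, the vector $\Dmat'$ is a fixed permutation
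of $\Dmat$. Hence the $D'_m$ are again i.i.d.\ unit exponentials, independent of
$\Tmat$. With $\Tvec_0=D'_0=0$, define the {\em signed gaps}
\begin{equation}
Y_m=(\Tvec_m+D'_m)-(\Tvec_{m-1}+D'_{m-1})
\label{eq:gaps}
\end{equation}
for $m=1,\ldots,M$. The vector $\Ymat$ and its entries have bounded densities
and finite means, so their entropies are finite.

Sorting the partial sums of $\Ymat$ recovers $\Svv$. Also, given $\Tmat$, the
vector $\Ymat$ is the image of $\Dmat'$ under a triangular affine map of
determinant one, so $h(\Ymat|\Tmat)=h(\Dmat')=M$. Data processing and
subadditivity now give
\begin{equation}
I(\Svv;\Tmat)\le h(\Ymat)-h(\Ymat|\Tmat)\le\sum_{m=1}^M h(Y_m)-M.
\label{eq:reduction}
\end{equation}

\subsection{An Upper Bound on $h(Y_m)$}
Write $Y_m=U_m-D'_{m-1}$, where
\[
U_m=\Tvec_m-\Tvec_{m-1}+D'_m
\]
is nonnegative and independent of $D'_{m-1}$.

\begin{theorem}{\bf\boldmath The Entropy of a Signed Gap:}
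\label{thm:gap}

{\em For unit exponential first-passage, every $m=1,\ldots,M$ and every $a>0$,
\[
h(Y_m)\le\log(a+e)+\frac{E[U_m]}{a}.
\]}
\end{theorem}
\begin{Proof}{Theorem~\ref{thm:gap}}
The function
\[
q(y)=\frac{1}{a+e}\times
\begin{cases}
e^{-y/a}, & y\ge0,\\
e^{1+y}, & y<0,
\end{cases}
\]
integrates to one. Writing $y^+=\max(y,0)$, we obtain from (\ref{eq:gibbs})
\begin{equation}
\begin{split}
h(Y_m)\le{}&\log(a+e)+\frac{E[Y_m^+]}{a}\\
&+E\big[(-Y_m-1)\ind\{Y_m<0\}\big].
\end{split}
\label{eq:three}
\end{equation}
The last term is zero. For $m=1$ this holds because $Y_1\ge0$. For $m\ge2$,
conditioning on $U_m=u\ge0$ turns it into
\[
\int_u^\infty(x-u-1)e^{-x}\,dx
=e^{-u}\int_0^\infty(z-1)e^{-z}\,dz=0.
\]
Since $Y_m^+\le U_m$, the theorem follows from (\ref{eq:three}).
\end{Proof}

\subsection{Summing Over the Gaps}
The launch times telescope, so the deadline gives
\begin{equation}
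\sum_{m=1}^M E[U_m]=E[\Tvec_M]+M\le M\left(\frac1\rho+1\right).
\label{eq:budget}
\end{equation}
This tells us which $a$ to choose.

\begin{theorem}{\bf\boldmath An Upper Bound on the Information per Token, and on $C_q$:}
\label{thm:main}

{\em Let the first-passage times be i.i.d.\ exponential with mean $1/\mu$ and
independent of $\Tmat$, and let $\rho=\lambda/\mu>0$. For every $M\ge1$ and
every distribution of $\Tmat$ on $[0,M/\lambda]^M$,
\[
\frac1M I(\Svv;\Tmat)\le\log\left(\frac1\rho+1+e\right).
\]
Consequently
\[
C_q\le\log\left(\frac1\rho+1+e\right)<\log\left(\frac1\rho+4\right).
\]}
\end{theorem}
\begin{Proof}{Theorem~\ref{thm:main}}
Take $a=1/\rho+1$. By (\ref{eq:reduction}), Theorem~\ref{thm:gap} and
(\ref{eq:budget}),
\begin{align*}
I(\Svv;\Tmat)&\le M\log(a+e)+\frac1a\sum_{m=1}^M E[U_m]-M\\
&\le M\log(a+e).
\end{align*}
The bound on $C_q$ follows from (\ref{eq:Cq}) and $e<3$.
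\end{Proof}

\section{Discussion \& Conclusion}
We have proved the bound of Rose and Mian for exponential first-passage at every
load, with a slightly smaller constant and at every finite $M$. We have not
tried to optimize the constant. The capacity per unit time is $C_t=\lambda C_q$
\cite[Theorem~4]{partI}, so we also obtain $C_t\le\lambda\log(1/\rho+1+e)$.

It matters that the tokens are numbered in launch order. If the transmitter may
assign labels freely, the labels carry a message of their own. For instance,
with i.i.d.\ uniform launch times,
$I(\Smat;\Tmat)/M\ge\log(M/\rho)-1$, which diverges. In \cite{partII} this
growth is cancelled by the term $-\log M!$, at the price of having to estimate
the ordering entropy. Numbering by launch order leaves the transmitter no choice
of labels, so neither term arises.

The deadline entered the proof only through $E[\Tvec_M]\le\tau$.
Theorem~\ref{thm:main} therefore holds, with the same proof, for all nonnegative
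launch times satisfying $E[\max_m T_m]\le M/\lambda$.

\end{document}
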